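# A Short Proof of the Limit Theory for Combined Inference in IV Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dou, Min, Wang, and Zhang (2025) combine a Wald statistic based on a few instruments with cluster jackknife LM and Anderson–Rubin statistics based on many. We give a short, self-contained proof of their main theorem, the joint asymptotic normality of the three feasible statistics, under a subset of their assumptions. One variance bound yields both the central limit theorem and the hardest part of variance estimation, and one identity controls the preliminary estimator. We also derive consistency of the combination test and its optimality in the sense of Müller (2011). An example shows that optimality has to be read in that sense.

## 1 Introduction

An instrumental variables (IV) study can often be run with a few instruments or with many. The quarter-of-birth dummies of Angrist and Krueger (1991) may be used alone or interacted with controls, and a shift-share instrument may be replaced by its constituent shares. Dou, Min, Wang, and Zhang (2025), henceforth DMWZ, show how to use both specifications in one test. Their theory rests on their Theorem 4.1: the Wald, LM, and Anderson–Rubin (AR) statistics are jointly asymptotically normal, even if the many IVs are weak.

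The theorem concerns feasible statistics, and this is the main difficulty. Controls are partialled out and variances are estimated. The residuals come from an average of two estimators, one of which may be inconsistent. DMWZ handle these features with twelve lemmas and some three dozen numbered remainder terms, many split further. We replace that analysis with three observations.

First, normality and variance estimation need the same fact: sums of products of cluster scores concentrate around their means. We prove this once, by an orthogonality argument, and normality follows from a differential equation for the characteristic function. No martingale is used, so no bound on the triangular part of a projection matrix is needed.

Second, every variance and covariance estimator is built from inner products of two kinds of score arrays. These arrays are continuous in the residuals for one weighted maximum norm. Estimated residuals can therefore be replaced by true errors without expanding any product.

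Third, the error of the preliminary estimator equals $(t_1+t_2)/(\sigma_1^{-1}+\sigma_2^{-1})$, where $t_j$ and $\sigma_j$ are the $t$-ratios and standard errors of its two components. The weakly identified denominator cancels from $|t_2|$. This removes the need to derive the nonstandard limit law of the jackknife standard error.

We also prove DMWZ's results on optimality and consistency (their Theorems 4.2 and 4.3). Optimality needs one qualification. We prove it for the class of tests that DMWZ describe after their theorem and use in its proof. Their displayed statement, read literally, refers to a larger class, and for that class it is false. We do not treat their supplementary results on weak low-dimensional IVs.

**Relation to the literature.** The statistics and theorems are due to DMWZ. Central limit theorems for quadratic forms are classical (e.g., de Jong, 1987). DMWZ follow the martingale approach of Chao et al. (2012), from whom the form of the jackknife variance estimator also comes. Ligtenberg (2023) and Kolesár et al. (2026) likewise use martingales for clustered data. Huo, Wu, and Guo (2026) and Wu, Shi, and Guo (2026) give further results on cluster jackknife statistics. These papers do not study DMWZ's feasible triple.

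Our tools are known. The characteristic function argument is Tikhomirov's (1980) version of the method of Stein (1972), with a leave-one-out coupling of the kind in Chen and Röllin (2010). Building on Chatterjee (2008), Sølvsten (2020) applied Stein's method to many IVs; see also Kline, Saggio, and Sølvsten (2020) and, for clusters, Mikusheva, Sølvsten, and Jing (2025). The orthogonal decomposition is that of Hoeffding (1948) and Efron and Stein (1981), and Döbler and Peccati (2017) combine it with Stein's method. The tilting argument for optimality is Müller's (2011). Our contribution is the reduction of the whole feasible theory to the three observations above.

**Structure of the paper:** Section 2 defines the statistics, Section 3 states the assumptions and theorems, and Section 4 concludes. Appendix A states the lemmas, Appendices B and C contain all proofs, and Appendix D gives the counterexample.

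**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. Cluster blocks are denoted by $u_g$ and $A_{gh}$. A matrix is *hollow* if $A_{gg}=0$ for all $g$, and $\bar A$ is the block diagonal part of $A$. The relations $\lesssim$ and $\asymp$ hold for large $n$, with constants independent of $n$. The two score arrays are
$$
x\circ u=(x_g^\top u_g)_{g}\in\mathbb R^G,\qquad A[x,u]=(x_g^\top A_{gh}u_h)_{g,h}\in\mathbb R^{G\times G}.
$$

## 2 Model and Preliminaries

### 2.1 Setup

There are $n$ observations in $G$ clusters, and
$$
\tilde Y=\tilde X\beta+W\gamma+\tilde e,\qquad \tilde X=\tilde\Pi+\tilde V,
$$
where $\beta$ is a scalar. The vector $\tilde\Pi$, the $d_w$ controls $W$, the $K$ instruments $\tilde Z$, and the $d_z$ instruments $\tilde z$ are nonrandom. The dimensions $d_w$ and $d_z$ are fixed. The error $\xi=(\tilde e,\tilde V)\in\mathbb R^{2n}$ has independent, mean zero blocks $\xi_g=(\tilde e_g,\tilde V_g)$.

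Let $P_W$ be the projection on the columns of $W$, and let $M_W=I-P_W$. Removing a tilde means multiplying by $M_W$, so that $Y=X\beta+e$ and $X=\Pi+V$. Let $P$ be the projection on the columns of $Z$, and put
$$
B=P-\bar P,\qquad Q=M_WBM_W,\qquad D=Q-\bar Q,\qquad \hat\Pi=Q\tilde\Pi .
$$

### 2.2 Test Statistics

For a positive definite weighting matrix $\hat A_n$, let $\acute X=z\hat A_nz^\top X$. Let $H=X^\top BX$. The GMM and jackknife estimators are
$$
\hat\beta_1=\acute X^\top Y/\acute X^\top X,\qquad \hat\beta_2=X^\top BY/H .
$$
As functions of a residual vector $u$, DMWZ's variance and correlation estimators are
$$
\hat\Psi(u)=|\acute X\circ u|^2,\qquad
\hat\Sigma(u)=|(D\tilde X)\circ u|^2+\langle D[\tilde X,u],D[u,\tilde X]\rangle,\qquad
\hat\Upsilon(u)=2|B[u,u]|^2,
$$
$$
\hat\Phi_1(u)=\frac{\hat\Psi(u)}{(\acute X^\top X)^2},\qquad \hat\Phi_2(u)=\frac{\hat\Sigma(u)}{H^2},
$$
$$
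\hat\rho_1(u)=\frac{\langle \acute X\circ u,(Q\tilde X)\circ u\rangle}{\sqrt{\hat\Psi(u)\hat\Sigma(u)}},\qquad
\hat\rho_2(u)=\frac{2\langle B[X,u],B[u,u]\rangle}{\sqrt{\hat\Sigma(u)\hat\Upsilon(u)}}.
$$
With $\sigma_j=\hat\Phi_j(Y-X\hat\beta_j)^{1/2}$, the preliminary estimator and its residual are
$$
\hat\beta=\frac{\sigma_2\hat\beta_1+\sigma_1\hat\beta_2}{\sigma_1+\sigma_2},\qquad \hat e=Y-X\hat\beta .
$$
An estimator written without an argument is evaluated at $\hat e$. The Wald, LM, and AR statistics for $\mathcal H_0:\beta=\beta_0$ are
$$
S_n=(T,LM,AR)^\top=\left(\frac{\hat\beta_1-\beta_0}{\sqrt{\hat\Phi_1}},\ \frac{X^\top B(Y-X\beta_0)}{\sqrt{\hat\Sigma}},\ \frac{\hat e^\top B\hat e}{\sqrt{\hat\Upsilon}}\right)^{\!\top}.
$$
The proofs show that these quantities are well defined with probability approaching one. They may be set to zero otherwise.

### 2.3 Combination Test

Let $R(\rho_1,\rho_2)$ be the symmetric $3\times3$ matrix with unit diagonal, $R_{12}=\rho_1$, $R_{23}=\rho_2$, and $R_{13}=0$. Put $\hat R=R(\hat\rho_1,\hat\rho_2)$ and $\hat a=(\hat\Phi_1^{-1/2},\hat\Phi_2^{-1/2},0)^\top$. DMWZ's test can be written as
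$$
\phi_n^*=\mathbf 1\{(\hat\omega^\top S_n)^2\ge \mathbb C_\alpha\},\qquad \hat\omega=\frac{\hat R^{-1}\hat a}{(\hat a^\top\hat R^{-1}\hat a)^{1/2}},
$$
where $\mathbb C_\alpha$ is the $1-\alpha$ quantile of $\chi_1^2$. They normalize $\hat a$ to unit length, which does not change $\hat\omega$.

## 3 Large-Sample Theory

### 3.1 General Assumptions

**Assumption 1.**

1. The cluster sizes and the moments $\mathbb E|\xi_g|^4$ are uniformly bounded.
2. The eigenvalues of $\Omega_g=\mathbb E\xi_g\xi_g^\top$, $z^\top z/n$, and $W^\top W/n$ are uniformly bounded above and away from zero.
3. The entries of $\tilde\Pi$ and $\Pi$ are uniformly bounded, and the largest row norms of $z$ and $W$ are $o(\sqrt n)$.
4. $A_n^{-1/2}\hat A_nA_n^{-1/2}\to_p I$ for nonrandom positive definite matrices $A_n$ with bounded condition numbers.

**Assumption 2.** $r_n=|z^\top\Pi|$ satisfies $\sqrt n/r_n\to0$.

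**Assumption 3.**

1. $\operatorname{rank}P=K\to\infty$, and $\max_g\|P_{gg}\|\le c_0$ for a constant $c_0<1$.
2. The entries of $\hat\Pi$ are uniformly bounded, and $H_0:=\Pi^\top B\Pi\gtrsim|\Pi|^2$.

With $\acute\Pi=zA_nz^\top\Pi$, define the mean zero variables
$$
F_1=\acute\Pi^\top\tilde e,\qquad F_2=(\hat\Pi+B\tilde V)^\top\tilde e,\qquad F_3=(B\tilde e)^\top\tilde e .
$$
Call their variances $\Psi$, $\Sigma$, and $\Upsilon$. Put $\Phi_1=\Psi/(\acute\Pi^\top\Pi)^2$ and $\Phi_2=\Sigma/H_0^2$.

**Assumption 4.** $\operatorname{corr}(F_1,F_2)\to\rho_1$ and $\operatorname{corr}(F_2,F_3)\to\rho_2$, with $\rho_1^2+\rho_2^2<1$. We write $R=R(\rho_1,\rho_2)$.

**Remark 3.1.** These are DMWZ's Assumptions 1–4 with several conditions omitted. We do not assume $\limsup K/n<1$, boundedness of the entries of $D\tilde\Pi$, the comparisons $|\tilde\Pi|\lesssim|\Pi|\lesssim|\hat\Pi|$, or the correlation bound in their Assumption 3.4. As in DMWZ, $|\Pi|^2/\sqrt K$ may stay bounded.

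### 3.2 Asymptotic Efficiency Properties of Combination Test

The main result is DMWZ's Theorem 4.1, to which we append consistency of the weights.

**Theorem 3.1.** *Let Assumptions 1–4 hold. Let $d_n\downarrow0$ be nonrandom with $d_n\Phi_j^{-1/2}\to a_j$ for $j=1,2$, where $a=(a_1,a_2,0)^\top\ne0$. If $\beta-\beta_0=\delta d_n$ for a fixed $\delta$, then*
$$
S_n\rightsquigarrow\mathcal N(\delta a,R)\qquad\text{and}\qquad \hat\omega\to_p\omega:=\frac{R^{-1}a}{(a^\top R^{-1}a)^{1/2}} .\tag{3.1}
$$

A data generating process specifies a law of the data for each $n$ and $\delta$. Let $\mathcal M$ be the set of processes that meet the conditions of Theorem 3.1 for every $\delta$. Call a test $\phi_n$ *valid and unbiased* under a process if
$$
\limsup_n\mathbb E\phi_n\le\alpha\ \text{ at }\delta=0,\qquad \liminf_n\mathbb E\phi_n\ge\alpha\ \text{ at every }\delta\ne0 .
$$
Fix $m\in\mathcal M$, with limits $(a,R)$. Let $\mathcal M^+$ be the set of all processes under which (3.1) holds for every $\delta$. Let $\mathfrak C^+$ be the class of tests that are valid and unbiased throughout $\mathcal M^+$.

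**Theorem 3.2.** *The test $\phi_n^*$ and the Wald test $\mathbf 1\{T^2\ge\mathbb C_\alpha\}$ belong to $\mathfrak C^+$, and both are valid and unbiased under $m$. Under $m$, for every $\delta\neq0$ and every $\phi_n\in\mathfrak C^+$,*
$$
\limsup_n\mathbb E\phi_n\le\lim_n\mathbb E\phi_n^*=\mathbb P\big(\chi_1^2(\delta^2a^\top R^{-1}a)\ge\mathbb C_\alpha\big).
$$
*The Wald test attains this bound if and only if $a_2=\rho_1a_1$.*

**Remark 3.2.** In their Section D.3, DMWZ apply Müller's theorem to the tests that are valid and unbiased under every process with the same weak limit of $S_n$. The remark after their Theorem 4.2 describes the same class. It is contained in $\mathfrak C^+$, so Theorem 3.2 covers it.

Their displayed statement asks for validity and unbiasedness only on $\mathcal M$. Restricting the processes enlarges the class of tests, whereas Section D.3 uses the opposite inclusion. Appendix D shows that the power bound fails for this larger class.

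**Theorem 3.3.** *If Assumptions 1–4 hold and $\beta-\beta_0\neq0$ is fixed, then $\mathbb E\phi_n^*\to1$.*

## 4 Conclusion

The limit theory of the combination test follows from one concentration bound, continuity of the score arrays in the residuals, and an identity for the preliminary estimator. Lemmas A.1–A.3 use only Assumptions 1.1–1.2 on the errors and $K\to\infty$. They are therefore available for other cluster jackknife statistics.

# Appendix

## A Technical Lemmas

Assumptions 1–4 are in force. None of the lemmas involves $\beta_0$. Put $\mu=|\Pi|^2$, $s=\mu+K$, and $N=X^\top Be$.

Call a sequence of random vectors $y=b+A\xi$, in $\mathbb R^n$ or $\mathbb R^{2n}$, *diffuse* if $b$ and $A$ are nonrandom, $A$ is hollow, and
$$
|b|+|A|=O(1),\qquad \max_g|b_g|+\|A\|\to0 .
$$
Then $y_g$ does not involve $\xi_g$, and $\mathbb E|y|^2=O(1)$. Linear combinations of diffuse vectors with bounded nonrandom coefficients are diffuse.

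For $u\in\mathbb R^n$, define
$$
|u|_*=\max_g\frac{|u_g|}{w_g},\qquad w_g=1+|\xi_g| ,
$$
and write $u\approx v$ if $|u-v|_*=o_P(1)$. For a fixed $\theta\in\mathbb R^2$, let $v^\theta=\theta_1\tilde e+\theta_2\tilde V$. Call a vector *simple* if it is some $v^\theta$ plus a nonrandom vector with uniformly bounded entries. A simple vector $v$ has $|v|_*\lesssim1$.

**Lemma A.1.** *For nonrandom $b$ and $A$, $\mathbb V(\xi^\top A\xi)\lesssim|A|^2$ and $\mathbb E(b^\top\xi)^4\lesssim|b|^4$. If $A$ is hollow, then $\xi^\top A\xi$ has mean zero, is uncorrelated with $b^\top\xi$, and*
$$
\mathbb E(b^\top\xi+\xi^\top A\xi)^2\asymp|b|^2+|A+A^\top|^2 .
$$

**Lemma A.2.** *Let $y,y'\in\mathbb R^{2n}$ be diffuse.*

1. $\mathbb V\langle y\circ\xi,y'\circ\xi\rangle\to0$.
2. *If $\mathbb E(y^\top\xi)^2\to\sigma^2$, then $y^\top\xi\rightsquigarrow\mathcal N(0,\sigma^2)$.*

*Both statements also hold for diffuse $y,y'\in\mathbb R^n$, with $v^\theta$ in place of $\xi$.*

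**Lemma A.3.**

1. *Let $y,y'\in\mathbb R^n$ be diffuse. Then $|y\circ u|\le O_P(1)|u|_*$ uniformly in $u$. If $u\approx v^\theta$, then*
$$
\langle y\circ u,y'\circ u\rangle=\mathbb E\langle y\circ v^\theta,y'\circ v^\theta\rangle+o_P(1).
$$
2. *Let $A$ be nonrandom, symmetric, and hollow, with $\|A\|=O(1)$ and $|A|^2=O(K)$. Then $|A[u,u']|\le O_P(\sqrt K)|u|_*|u'|_*$ uniformly in $u,u'$. If $u^j\approx v^j$ with $v^j$ simple for $j=1,\dots,4$, then*
$$
\langle A[u^1,u^2],A[u^3,u^4]\rangle=\mathbb E\langle A[v^1,v^2],A[v^3,v^4]\rangle+o_P(K).
$$

**Lemma A.4.**

1. *The quantities $\|B\|$, $\|D\|$, $|\bar Q|$, $|D-B|$, and $|D\tilde\Pi-\hat\Pi|$ are $O(1)$. Also, $|B|^2\asymp|D|^2\asymp\Upsilon\asymp K$ and $\Sigma\asymp s$. The vectors $\hat\Pi/\sqrt s$, $Bv^\theta/\sqrt K$, and $D\tilde X/\sqrt s$ are diffuse.*
2. *We have $e\approx\tilde e$, $V\approx\tilde V$, and*
$$
N=F_2+O_P(1),\quad e^\top Be=F_3+O_P(1),\quad H=H_0+O_P(\sqrt s),\quad \sqrt s/H=O_P(1).
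$$
3. *The vector $\acute\Pi/\sqrt\Psi$ is diffuse, $\Phi_1\to0$, and, uniformly in $u$,*
$$
\frac{\acute X^\top X}{\acute\Pi^\top\Pi}\to_p1,\qquad \acute X^\top e=F_1+o_P(\sqrt\Psi),\qquad |(\acute X-\acute\Pi)\circ u|\le o_P(\sqrt\Psi)|u|_* .
$$

**Lemma A.5.**

1. *Let $u=Y-X\check\beta$ with $\check\beta-\beta=o_P(1)$. Then $\hat\Psi(u)/\Psi$, $\hat\Sigma(u)/\Sigma$, and $\hat\Upsilon(u)/\Upsilon$ tend to one in probability, and $\hat\rho_j(u)\to_p\rho_j$ for $j=1,2$.*
2. *Let $\ddot\Sigma=\hat\Sigma(Y-X\hat\beta_2)$. Then $\ddot\Sigma=O_P(s)$, and $\mathbb P(\ddot\Sigma\ge cs)\to1$ for some $c>0$.*

**Lemma A.6.** $\hat\beta-\beta=o_P(1)$ *and* $\hat e^\top B\hat e=F_3+o_P(\sqrt K)$.

## B Proofs of Technical Lemmas

We often use the bound $\sum_h|A_{gh}|^2\lesssim\|A\|^2$, which holds because cluster sizes are bounded.

### B.1 Proof of Lemma A.1

The form $\xi^\top A\xi$ is the sum of the terms $\xi_g^\top A_{gg}\xi_g$ and the terms $\xi_g^\top(A+A^\top)_{gh}\xi_h$ with $g<h$. By independence and centering, all these terms are pairwise uncorrelated. Those of the first kind have variance $\lesssim|A_{gg}|^2$. Those of the second kind have mean zero, are uncorrelated with $b^\top\xi$, and have variance
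$$
|\Omega_g^{1/2}(A+A^\top)_{gh}\Omega_h^{1/2}|^2\asymp|(A+A^\top)_{gh}|^2 .
$$
Finally, $\mathbb E(b^\top\xi)^2\asymp|b|^2$, and the choice $A=bb^\top$ gives the fourth moment bound. ∎

### B.2 Proof of Lemma A.2

Write $y=b+A\xi$, $J_g=y_g^\top\xi_g$, and $\kappa_g=|b_g|^2+\sum_h|A_{gh}|^2$. Then $\sum_g\kappa_g=O(1)$ and $\max_g\kappa_g\to0$. By independence and Lemma A.1, $\mathbb EJ_g^4\le\mathbb E|y_g|^4\,\mathbb E|\xi_g|^4\lesssim\kappa_g^2$. Hence
$$
\sum_g\mathbb EJ_g^2=O(1),\qquad \sum_g\mathbb EJ_g^4\to0 .\tag{B.1}
$$
Let $\mathbb E_g$ denote integration over $\xi_g$ alone.

**Step 1: Concentration.** By polarization we may take $y'=y$. With $\Omega=\mathbb E\xi\xi^\top$,
$$
\sum_gJ_g^2=y^\top\Omega y+\sum_gf_g,\qquad f_g=J_g^2-\mathbb E_gJ_g^2 .
$$
Lemma A.1 gives $\mathbb V(y^\top\Omega y)\lesssim|A^\top\Omega b|^2+|A^\top\Omega A|^2\lesssim\|A\|^2\to0$.

For a set $\mathcal S$ of clusters, let $\mathcal P_{\mathcal S}=\prod_{g\in\mathcal S}(I-\mathbb E_g)\prod_{g\notin\mathcal S}\mathbb E_g$. The $\mathbb E_g$ are commuting orthogonal projections on $L^2$, so the $\mathcal P_{\mathcal S}$ are mutually orthogonal projections that sum to the identity. If $g\notin\mathcal S$, then $\mathcal P_{\mathcal S}f_g=0$ because $\mathbb E_gf_g=0$. If $\mathcal S$ has more than three elements, then $\mathcal P_{\mathcal S}f_g=0$ because each monomial in $f_g$ involves at most three clusters. Thus each inner sum below has at most three nonzero terms, and
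$$
\mathbb E\Big(\sum_gf_g\Big)^2=\sum_{\mathcal S}\mathbb E\Big(\sum_g\mathcal P_{\mathcal S}f_g\Big)^2\le3\sum_g\sum_{\mathcal S}\mathbb E(\mathcal P_{\mathcal S}f_g)^2=3\sum_g\mathbb Ef_g^2\le3\sum_g\mathbb EJ_g^4\to0 .
$$

**Step 2: Normality.** Let $F=y^\top\xi=\sum_gJ_g$. Take the diffuse vector $y'=b+(A+A^\top)\xi$, and let $J_g'=y_g'^\top\xi_g$. Then $F-J_g'$ does not involve $\xi_g$, while $\mathbb E_gJ_g=0$. It follows that $\sum_g\mathbb EJ_gJ_g'=\sum_g\mathbb EJ_gF=\mathbb EF^2$. By Step 1, $\sum_gJ_gJ_g'\to\sigma^2$ in $L^2$.

For the same reason, $\mathbb E[J_ge^{it(F-J_g')}]=0$. So $\varphi_n(t)=\mathbb Ee^{itF}$ satisfies
$$
\varphi_n'(t)=i\sum_g\mathbb E\big[e^{itF}J_g(1-e^{-itJ_g'})\big]
=-t\,\mathbb E\Big[e^{itF}\sum_gJ_gJ_g'\Big]+O\Big(t^2\sum_g\mathbb E|J_g|J_g'^2\Big).
$$
The last sum tends to zero by Cauchy–Schwarz and (B.1), applied to $y$ and $y'$. Thus $\varphi_n'(t)+\sigma^2t\varphi_n(t)\to0$ uniformly on bounded intervals. Multiplying by $e^{\sigma^2t^2/2}$ and integrating gives $\varphi_n(t)\to e^{-\sigma^2t^2/2}$.

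The last assertion of the lemma follows from $y\circ v^\theta=(\theta_1y,\theta_2y)\circ\xi$. ∎

### B.3 Proof of Lemma A.3

For all $u$ and $u'$,
$$
|y\circ u|^2\le|u|_*^2\sum_g|y_g|^2w_g^2,\qquad |A[u,u']|^2\le|u|_*^2|u'|_*^2\sum_{g\ne h}|A_{gh}|^2w_g^2w_h^2 .
$$
By independence, the two sums have expectations $O(1)$ and $O(K)$. This proves the uniform bounds. The arrays are linear in each argument, so replacing $u$ by $v^\theta$ and $u^j$ by $v^j$ changes the two inner products by $o_P(1)$ and $o_P(K)$, respectively.

Part 1 now follows from Lemma A.2.1. In part 2, the $(g,h)$ term of $\langle A[v^1,v^2],A[v^3,v^4]\rangle$ depends only on $(\xi_g,\xi_h)$. It is bounded in absolute value by a constant times $|A_{gh}|^2w_g^2w_h^2$, so its standard deviation is $\lesssim|A_{gh}|^2$. Terms with no common index are independent. The variance of the sum is therefore
$$
\lesssim\sum_g\Big(\sum_h|A_{gh}|^2\Big)^2\lesssim K=o(K^2).\qquad∎
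$$

### B.4 Proof of Lemma A.4

**Part 1.** Since $0\le P\le I$ and $0\le\bar P\le I$, we have $\|B\|\le1$. Also, $|B|^2=K-\sum_g\operatorname{tr}P_{gg}^2$ lies between $(1-c_0)K$ and $K$. The identity
$$
Q-B=-P_WB-M_WBP_W\tag{B.2}
$$
gives $|Q-B|\le2\sqrt{d_w}$. Because $B$ is hollow, $|\bar Q|^2+|D-B|^2=|Q-B|^2=O(1)$. This yields the bounds on $D$, as well as
$$
|D\tilde\Pi-\hat\Pi|^2=\sum_g|Q_{gg}\tilde\Pi_g|^2=O(1).
$$
Next, $|\hat\Pi|\le|\Pi|$ and $|\Pi||\hat\Pi|\ge\Pi^\top\hat\Pi=H_0\gtrsim\mu$, so $|\hat\Pi|^2\asymp\mu$. Lemma A.1 now gives $\Sigma\asymp s$ and $\Upsilon\asymp K$. Diffuseness follows from these bounds, since $\hat\Pi$ and hence $D\tilde\Pi$ have bounded entries and $K\to\infty$.

**Part 2.** For $v\in\{\tilde e,\tilde V\}$ and nonrandom $L$ with $\|L\|\le1$, we have $\mathbb E|P_WLv|^2\lesssim d_w$. The row norms of $P_W$ tend to zero uniformly by Assumption 1. Writing $P_Wv=P_W(P_Wv)$, we get $\max_g|(P_Wv)_g|=o_P(1)$. Thus $e\approx\tilde e$ and $V\approx\tilde V$.

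For $v,v'\in\{\tilde e,\tilde V\}$, the same moment bound and (B.2) give
$$
v^\top(Q-B)v'=-(P_Wv)^\top(P_WBv')-(P_WBM_Wv)^\top(P_Wv')=O_P(1).
$$
Since $N=\tilde X^\top Q\tilde e$ and $e^\top Be=\tilde e^\top Q\tilde e$, their expansions follow. Likewise,
$$
H=\tilde X^\top Q\tilde X=H_0+(2\hat\Pi+B\tilde V)^\top\tilde V+O_P(1).
$$
The middle term has variance $\tau^2\asymp s$ by Lemma A.1, so $(H-H_0)/\tau\rightsquigarrow\mathcal N(0,1)$ by Lemma A.2. The distribution functions converge uniformly because the limit is continuous. Hence, whatever $H_0$ is, $\mathbb P(|H|\le\epsilon\tau)\le\epsilon+o(1)$ for each $\epsilon>0$. Both claims about $H$ follow.

**Part 3.** Write $\acute\Pi=z\pi$ and $\acute X=z\hat\pi$, where $\pi=A_nz^\top\Pi$ and $\hat\pi=\hat A_nz^\top X$. By Assumption 1,
$$
|\pi|\asymp\|A_n\|r_n,\qquad \acute\Pi^\top\Pi\asymp|\pi|r_n,\qquad \Psi\asymp|\acute\Pi|^2\asymp n|\pi|^2,\qquad \max_g|\acute\Pi_g|=o(\sqrt n|\pi|).
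$$
So $\acute\Pi/\sqrt\Psi$ is diffuse and $\Phi_1\asymp n/r_n^2\to0$. Moreover, $z^\top X-z^\top\Pi=z^\top\tilde V=O_P(\sqrt n)=o_P(r_n)$ and $\|\hat A_n-A_n\|=o_P(\|A_n\|)$. Therefore $|\hat\pi-\pi|=o_P(|\pi|)$. The remaining claims follow from
$$
\acute X^\top X=\hat\pi^\top z^\top X,\qquad \acute X^\top e=\hat\pi^\top z^\top\tilde e,\qquad |(\acute X-\acute\Pi)\circ u|^2\le|\hat\pi-\pi|^2|u|_*^2\sum_g|z_g|^2w_g^2,
$$
because $z^\top\tilde e=O_P(\sqrt n)$ and the last sum is $O_P(n)$. ∎

### B.5 Proof of Lemma A.5

**Step 1: The quantity estimated by $\hat\Sigma$.** Let $v=v^\theta$ and $J_g=\sum_{k\neq g}\tilde X_k^\top D_{kg}v_g$, so that $\sum_gJ_g=\tilde X^\top Dv$. Let $g\ne h$. A term of the product $J_gJ_h$ has mean zero unless it contains $\tilde X_g$, since otherwise $v_g$ is its only factor from cluster $g$. The same holds with $h$ in place of $g$. Hence
$$
\mathbb EJ_gJ_h=\mathbb E(\tilde X_h^\top D_{hg}v_g)(\tilde X_g^\top D_{gh}v_h),
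$$
and so $\mathbb E\hat\Sigma(v)=\mathbb E(\sum_gJ_g)^2$. By Lemmas A.3 and A.4.1,
$$
u\approx v^\theta\quad\Longrightarrow\quad\hat\Sigma(u)=q(\theta)+o_P(s),\qquad q(\theta):=\mathbb E(\tilde X^\top Dv^\theta)^2 .\tag{B.3}
$$

**Step 2: Part 1.** We have $X\approx\Pi+\tilde V$, so $|X|_*=O_P(1)$ and $u=e-(\check\beta-\beta)X\approx\tilde e$. The difference
$$
\tilde X^\top D\tilde e-F_2=(D\tilde\Pi-\hat\Pi)^\top\tilde e+\tilde V^\top(D-B)\tilde e
$$
is bounded in $L^2$ by Lemmas A.1 and A.4.1. Thus $q(1,0)/\Sigma\to1$, and (B.3) gives $\hat\Sigma(u)/\Sigma\to_p1$.

In $\hat\Psi(u)$ and $\hat\rho_1(u)$, Lemma A.4.3 lets us replace $\acute X$ by $\acute\Pi$. We may also replace $Q\tilde X$ by $D\tilde X$, because
$$
|(\bar Q\tilde X)\circ u|^2\lesssim|u|_*^2\sum_g|Q_{gg}|^2w_g^4=O_P(1).
$$
Lemma A.3 then shows that each quantity on the left below equals the expectation in the middle, up to the stated error.

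| Quantity | Expectation | Error |
|---|---|---|
| $\hat\Psi(u)$ | $\mathbb E\langle\acute\Pi\circ\tilde e,\acute\Pi\circ\tilde e\rangle=\Psi$ | $o_P(\Psi)$ |
| Numerator of $\hat\rho_1(u)$ | $\mathbb E\langle\acute\Pi\circ\tilde e,(D\tilde X)\circ\tilde e\rangle=\mathbb EF_1F_2+O(\sqrt\Psi)$ | $o_P(\sqrt{\Psi\Sigma})$ |
| $\hat\Upsilon(u)$ | $2\mathbb E\langle B[\tilde e,\tilde e],B[\tilde e,\tilde e]\rangle=\Upsilon$ | $o_P(K)$ |
| Numerator of $\hat\rho_2(u)$ | $2\mathbb E\langle B[\Pi+\tilde V,\tilde e],B[\tilde e,\tilde e]\rangle=\mathbb EF_2F_3$ | $o_P(K)$ |

The expectations are evaluated by discarding terms in which some cluster contributes a single centered factor. In the second row this leaves $\mathbb E[F_1(D\tilde\Pi)^\top\tilde e]$, and we use $|D\tilde\Pi-\hat\Pi|=O(1)$. In the last row it removes the terms containing $\Pi$. Since $K\asymp\Upsilon\lesssim\Sigma$, part 1 follows.

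**Step 3: Part 2.** By Lemma A.4.2, $\hat\beta_2-\beta=N/H=O_P(1)$. Hence $|Y-X\hat\beta_2|_*=O_P(1)$, and the uniform bounds in Lemma A.3 give $\ddot\Sigma=O_P(s)$. For the lower bound, divide the sample sizes into two subsequences.

Where $\mu>K^{3/4}$, we have $\sqrt s=o(H_0)$. Thus $N/H=o_P(1)$, and part 1 gives $\ddot\Sigma/\Sigma\to_p1$.

Where $\mu\le K^{3/4}$, we have $s\asymp K$. Since $\mathbb E|(D\tilde X)_g|^2\lesssim1$ and $\sum_h|D_{gh}|^2\lesssim1$,
$$
\mathbb E|(D\tilde X)\circ\Pi|^2+\mathbb E|D[\Pi,\tilde X]|^2\lesssim\sum_g|\Pi_g|^2=o(K).
$$
So adding $\theta_2\Pi$ to the residual $\theta_1e+\theta_2V\approx v^\theta$ changes the arrays in $\hat\Sigma$, whose norms are $O_P(\sqrt K)$, by $o_P(\sqrt K)$. By (B.3), for each fixed $\theta$,
$$
\hat\Sigma(\theta_1e+\theta_2X)-q(\theta)=o_P(K)|\theta|^2 .
$$
The left side is a quadratic form on $\mathbb R^2$, determined by its values at three points. The bound is therefore uniform in $\theta$. Lemma A.1 gives $q(\theta)\gtrsim|\theta|^2|D|^2\gtrsim|\theta|^2K$. Now take $\theta=(1,\beta-\hat\beta_2)$, for which $\theta_1e+\theta_2X=Y-X\hat\beta_2$ and $|\theta|\ge1$. ∎

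### B.6 Proof of Lemma A.6

Let $\Delta=\hat\beta-\beta$ and $t_j=(\hat\beta_j-\beta)/\sigma_j$. The definition of $\hat\beta$ reads
$$
\Delta=\frac{t_1+t_2}{\sigma_1^{-1}+\sigma_2^{-1}} .\tag{B.4}
$$
By Lemma A.4.3, $\hat\beta_1-\beta=O_P(\sqrt{\Phi_1})=o_P(1)$. Lemma A.5.1 then gives $\sigma_1^2/\Phi_1\to_p1$, so $\sigma_1=o_P(1)$ and $t_1=O_P(1)$. By Lemma A.5.2,
$$
|t_2|=|N|/\ddot\Sigma^{1/2}=O_P(1),\qquad |H|\sigma_2=\ddot\Sigma^{1/2}=O_P(\sqrt s).
$$
Since (B.4) implies $|\Delta|\le|t_1+t_2|\min(\sigma_1,\sigma_2)$, we obtain $\Delta=o_P(1)$ and $H\Delta=O_P(\sqrt s)$.

As $\mu\lesssim H_0\le|H|+O_P(\sqrt s)$, we also have $\mu\Delta=O_P(\sqrt s)$. Hence
$$
\sqrt s\,|\Delta|=\frac{\mu|\Delta|+K|\Delta|}{\sqrt s}\le O_P(1)+\sqrt K|\Delta|=o_P(\sqrt K).
$$
Finally,
$$
\hat e^\top B\hat e-e^\top Be=\Delta(H\Delta-2N)=\Delta\,O_P(\sqrt s)=o_P(\sqrt K),
$$
and $e^\top Be=F_3+O_P(1)$ by Lemma A.4.2. ∎

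## C Proofs of Main Results

### C.1 Proof of Theorem 3.1

By Lemma A.6, Lemma A.5.1 applies to $\hat e$. Together with the expansions in Lemmas A.4 and A.6, this gives, for any $\beta_0$,
$$
S_n=\begin{pmatrix}F_1/\sqrt\Psi\\F_2/\sqrt\Sigma\\F_3/\sqrt\Upsilon\end{pmatrix}+(\beta-\beta_0)\begin{pmatrix}\hat\Phi_1^{-1/2}\\H/\hat\Sigma^{1/2}\\0\end{pmatrix}+o_P(1),\qquad \hat R\to_pR,\qquad \frac{\hat\Phi_1}{\Phi_1}\to_p1.\tag{C.1}
$$
The covariance matrix of the first vector tends to $R$, by Assumption 4 and because $\mathbb EF_1F_3=0$ (Lemma A.1). By Lemma A.4, each fixed linear combination of its entries is $y^\top\tilde e$ for a diffuse $y$. Lemma A.2 and the Cramér–Wold device show that this vector converges in distribution to $\mathcal N(0,R)$.

For the drift, $d_n\hat\Phi_1^{-1/2}\to_pa_1$. Since $H=H_0+O_P(\sqrt\Sigma)$ and $H_0/\sqrt\Sigma=\Phi_2^{-1/2}$,
$$
\frac{d_nH}{\hat\Sigma^{1/2}}=\big(d_n\Phi_2^{-1/2}+O_P(d_n)\big)(1+o_P(1))\to_pa_2 .
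$$
Thus $S_n\rightsquigarrow\mathcal N(\delta a,R)$. As $\hat\Phi_2^{-1/2}=|H|/\hat\Sigma^{1/2}$ and $a_2\ge0$, the same limits give $d_n\hat a\to_pa$. Rescaling $\hat a$ by $d_n$ leaves $\hat\omega$ unchanged, so $\hat\omega\to_p\omega$. ∎

### C.2 Proof of Theorem 3.2

Theorem 3.1 gives $m\in\mathcal M^+$. Under any process in $\mathcal M^+$, the statistics $\hat\omega^\top S_n$ and $T$ are asymptotically normal with unit variance and means $\delta(a^\top R^{-1}a)^{1/2}$ and $\delta a_1$. Direct inversion of $R$ gives
$$
a^\top R^{-1}a=a_1^2+\frac{(a_2-\rho_1a_1)^2}{1-\rho_1^2-\rho_2^2}.
$$
This proves everything except the upper bound.

For the bound we use one textbook fact. Given one observation $S\sim\mathcal N(\delta a,R)$ with $(a,R)$ known, the test $\mathbf 1\{(\omega^\top S)^2\ge\mathbb C_\alpha\}$ is uniformly most powerful among unbiased level-$\alpha$ tests of $\delta=0$. Indeed, this is a one-parameter exponential family with natural statistic proportional to $\omega^\top S$ (Lehmann and Romano, 2005, Section 4.2).

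Fix $\delta_1\ne0$ and work under $(m,\delta_1)$. Let $\ell_\delta$ be the density of $\mathcal N(\delta a,R)$ with respect to $\mathcal N(\delta_1a,R)$. For each $\delta$, weak convergence of $S_n$ lets us choose $M_n\to\infty$ so slowly that $c_n=\mathbb E\min\{\ell_\delta(S_n),M_n\}\to1$. Put
$$
L_{n,\delta}=\min\{\ell_\delta(S_n),M_n\}/c_n=\ell_\delta(S_n)+o_P(1).
$$
These variables are nonnegative with mean one, and their weak limit also has mean one. They are therefore uniformly integrable. Reweighting the law of the data by $L_{n,\delta}$ thus gives laws under which $S_n\rightsquigarrow\mathcal N(\delta a,R)$ and $\hat\omega\to_p\omega$. As $\delta$ varies, these laws form a process in $\mathcal M^+$.

Let $\phi_n\in\mathfrak C^+$. By tightness, take a subsequence along which $\mathbb E\phi_n$ tends to its upper limit and $(\phi_n,S_n)\rightsquigarrow(\phi,S)$. Define the test $\psi(S)=\mathbb E[\phi\mid S]$. Along this subsequence, uniform integrability gives, for every $\delta$,
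$$
\mathbb E[\phi_nL_{n,\delta}]\to\mathbb E[\psi(S)\ell_\delta(S)] .
$$
The right side is the power of $\psi$ at $\delta$ in the Gaussian problem. Since $\phi_n\in\mathfrak C^+$, the test $\psi$ has level $\alpha$ and is unbiased. Its power at $\delta_1$ is $\limsup_n\mathbb E\phi_n$, so the textbook fact gives the bound. ∎

### C.3 Proof of Theorem 3.3

Since $H_0\ge0$, we have $0\le|H|-H\le2|H-H_0|=O_P(\sqrt\Sigma)$. So (C.1) gives $S_n=(\beta-\beta_0)\hat a+O_P(1)$. Also, $\hat\omega=O_P(1)$ because $\hat R\to_pR$ and $R$ is positive definite. When $\hat R$ is positive definite, Cauchy–Schwarz gives
$$
\hat\omega^\top\hat a=(\hat a^\top\hat R^{-1}\hat a)^{1/2}\ge\hat\Phi_1^{-1/2}\to_p\infty .
$$
Hence $|\hat\omega^\top S_n|\to_p\infty$. ∎

## D The Class of Competing Tests

We construct a test that is valid and unbiased throughout $\mathcal M$, yet has higher local power than $\phi_n^*$ under one process.

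Take singleton clusters, let $W$ be an intercept, and let $n=2K$ with $K$ even. For other $n$, append up to three observations with zero instruments. The $k$th column of $\tilde Z$ equals $(1,-1)$ on the $k$th pair of observations and zero elsewhere. Let $\zeta$ be the sum of all its columns, and let $\tilde z$ be the sum of the first $K/2$. Both are orthogonal to $W$.

If the observed design is this one, put $u=Y-X\beta_0$ and
$$
\phi_n=\mathbf 1\{(\zeta^\top u)^2\ge\mathbb C_\alpha|\zeta\circ u|^2\}.
$$
For all other designs, let $\phi_n$ be the Wald test.

Consider any process in $\mathcal M$, along the sample sizes at which it has this design. The vector $\zeta/\sqrt n$ is diffuse, $u\approx\tilde e$, and $\tau^2=\mathbb V(\zeta^\top\tilde e)\asymp n$. Lemmas A.2 and A.3 give
$$
\frac{|\zeta\circ u|}{\tau}\to_p1,\qquad \frac{\zeta^\top u}{\tau}-\frac{\delta d_n\zeta^\top\Pi}{\tau}\rightsquigarrow\mathcal N(0,1).
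$$
The shift is nonrandom and vanishes at $\delta=0$. Passing to subsequences on which it converges in $[-\infty,\infty]$ shows that $\phi_n$ is valid and unbiased throughout $\mathcal M$.

Now let $\tilde\Pi=\zeta$, $\xi\sim\mathcal N(0,I_{2n})$, $\hat A_n=1$, and $d_n=n^{-1/2}$. Then $\hat\Pi=\zeta/2$, $|B|^2=n/4$, and $\Sigma=H_0=|z|^2=z^\top\Pi=n/2$. All of DMWZ's assumptions hold, including those omitted in Remark 3.1, and
$$
a_1=a_2=1/\sqrt2,\qquad \rho_1=1/2,\qquad \rho_2=0,\qquad a^\top R^{-1}a=2/3 .
$$
The noncentrality of $\phi_n^*$ is $2\delta^2/3$, while that of $\phi_n$ is $\delta^2$. So $\phi_n$ has strictly higher limiting power at every $\delta\ne0$.
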